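# A CUBE-ROOT STABILITY THRESHOLD IN DIAGONAL LINEAR NETWORKS: HOW MANY IRRELEVANT FEATURES AN ACTIVATION CLOCK CAN HOLD BACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a diagonal linear network, gradient noise drives an activation clock that pushes each irrelevant coordinate toward zero. We ask how many such coordinates the clock can hold back at once. For online SGD with independent features, a sparse target, label-noise variance $\sigma^2$, step size $\eta$, initialization scale $\alpha\ll\eta$ and $d$ irrelevant features, all polynomially related, we find the sharp threshold
$$\sigma^2d^2\alpha\eta^3=\tfrac{32}{27}\log(\eta\sigma^2/\alpha).$$
Below it, the from-start average follows the Lasso path over every polynomial horizon. Long after the target has been learned, the raw risk makes a single spike, whose limiting profile is explicit and whose height is less than three times the Bayes risk. Above the threshold, SGD diverges exponentially fast. For $\alpha=1/d$, the critical step size is $(64\log d/(81\sigma^2d))^{1/3}$. The results concern the actual discrete recursion and assume no localization.

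## 1 INTRODUCTION

Multiplicative noise acts differently on one weight and on a population of weights. A single small weight typically decays. Among many, a few make large excursions, and these raise the noise felt by all the others. Sparse regression has many weights that ought to stay small, so the outcome of this competition matters there.

The single-weight effect is understood. Berthier (2025) showed that, under a monotonicity condition, time-averaged gradient flow on $\beta=a\odot b$ follows the Lasso path. Anonymous (2026) extended this to SGD by splitting each log-weight into a signal term, a nondecreasing *activation clock*, and a martingale whose variance is proportional to that clock. The clock delays activation. In fixed dimension the martingale is negligible, and the Lasso path is recovered for small steps, provided the iterates stay localized.

That martingale estimate costs $\log d/\log(1/\alpha)$, which does not vanish when $\alpha$ is a power of $1/d$. We show that the cost reflects a real effect. The rare irrelevant weights that outrun the clock all become active at nearly the same time. The risk they create speeds up the clock and raises the level to which they can climb. This feedback either settles or runs away, and a scalar equation decides which.

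**Contributions.**

1. **A sharp threshold.** We locate the onset of divergence, including its constant. It does not depend on the target, and it depends on the feature and noise laws only through their variances.
2. **A universal late spike.** Below the threshold, the ratio $\rho$ of risk to Bayes risk follows the smallest solution of $\rho=1+\kappa e^{-z^2/2}\rho^{3/2}$, where $z$ is the standardized clock. Above it, the risk leaves this curve at the point where the solution disappears.
3. **A dichotomy for the Lasso path.** In growing dimension, the uniform distance between averaged SGD and the Lasso path tends to zero below the threshold and to infinity above it.

**Scope.** We treat independent features, one fresh sample per step, a fixed sparse target and polynomially related parameters. The exactly critical case is not decided.

## 2 Related work

**Lasso paths and finite steps.** The two-channel form of SGD and its exact logarithmic corrections come from Even et al. (2023); Sanyal et al. (2026) study them at large step sizes. The closest work is Anonymous (2026), whose Corollary 6.2 allows correlated designs but fixes the dimension, assumes localization, and covers a compact range of penalties. For independent features we remove these three restrictions and determine when the conclusion fails. Vaškevičius et al. (2019) give sufficient conditions for high-dimensional sparse recovery by full-batch descent.

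**Noise-induced sparsity.** HaoChen et al. (2021), Pillaud-Vivien et al. (2022) and Chen et al. (2023) show that multiplicative noise removes unneeded weights. Ziyin et al. (2023) compute stationary laws for related diffusions. Our late-time argument borrows the idea of a fractional-moment potential from HaoChen et al. and from Anonymous (2026). That rare terms can dominate a sum of exponentials is familiar from the random energy model (Derrida, 1981).

**High-dimensional limits and loss spikes.** García Malaxechebarría et al. (2026) derive SDE and PDE limits for diagonal-network SGD with Gaussian data over bounded rescaled times. They prove convergence of the SDE for sufficiently small steps and observe divergence numerically for larger ones. Our effect needs a diverging clock time and is carried by a vanishing fraction of the coordinates. Loss spikes have been explained by catapults (Lewkowycz et al., 2020; Zhu et al., 2023) and by large deviations in nearly linear wide networks (Gess & Heydecker, 2026). Agarwala & Pennington (2024) derive a stochastic stability criterion from curvature. The spike here has a deterministic limit and emerges from a state where step size times curvature tends to zero. Its final runaway uses a weight-norm identity of catapult type. We know of no earlier statement of the threshold or the profile.

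## 3 Setup and the common clock

**Data.** Fix $\sigma>0$, an integer $m\ge0$, and nonzero numbers $\beta_1^*,\dots,\beta_m^*$. Append $d$ *null* coordinates with $\beta_i^*=0$. Samples are independent, with
$$y_k=x_k^\top\beta^*+\sigma\xi_k .$$
The entries of $x_k$ are i.i.d. and independent of $\xi_k$. The two laws are fixed and have mean zero, variance one and finite moments of all orders. We also assume $\mathbb E|x_{k,i}|^{-c_0}<\infty$ for some $c_0\in(0,1]$; this is used only in Lemma 5.3. Gaussian and Rademacher features qualify.

**Algorithm.** With residual $r_k=y_k-x_k^\top\beta_k$ and $g_k=\eta r_kx_k$, SGD on $\beta=a\odot b$ is
$$a_{k+1}=a_k+b_k\odot g_k,\qquad b_{k+1}=b_k+a_k\odot g_k,\qquad a_0=2\sqrt\alpha\,\mathbf 1,\quad b_0=0 .$$
The channels $q^\pm=((a\pm b)/2)^{\odot2}$ satisfy
$$\beta_k=q_k^+-q_k^-,\qquad q^\pm_{k+1,i}=q^\pm_{k,i}(1\pm g_{k,i})^2,\qquad q^\pm_{0,i}=\alpha. \tag{3.1}$$

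**Risk, clock and weight norm.** Define
$$\rho_k=1+\frac{\|\beta_k-\beta^*\|_2^2}{\sigma^2},\qquad h_k=\eta^2\sigma^2\rho_k,\qquad t_k=\sum_{j<k}h_j,\qquad S_k=\eta\sum_i(q^+_{k,i}+q^-_{k,i}).$$
Thus $\rho_k$ is the risk divided by the Bayes risk. The quantity $2S_k/\eta$ is the trace of the Hessian of the population loss in $(a,b)$.

Write $\mathbb E_k$ and $\|\cdot\|_{L^\ell}$ for expectation and norm given the first $k$ samples. With $\mu_4=\mathbb Ex_{k,i}^4\geq1$,
$$\mathbb E_kg_{k,i}=\eta(\beta^*_i-\beta_{k,i}),\quad \mathbb E_kg_{k,i}^2=h_k+\eta^2(\mu_4-1)(\beta_{k,i}-\beta_i^*)^2,\quad \|u^\top g_k\|_{L^\ell}\le C_\ell\sqrt{h_k}\,\|u\|_2 . \tag{3.2}$$
The last bound follows from Cauchy–Schwarz and the Marcinkiewicz–Zygmund inequality for $r_k$ and $u^\top x_k$. By the second identity, $t_k/\log(1/\alpha)$ is, to leading order, the activation clock that Anonymous (2026) assigns to every null coordinate.

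**Asymptotic regime.** We consider any sequence of parameters with
$$\eta\to0,\qquad \alpha/\eta\to0,\qquad d+1/\alpha\le\eta^{-C_0} \tag{3.3}$$
for a fixed $C_0$. Put
$$L=\log\frac{\eta\sigma^2}{\alpha},\qquad \kappa_\eta=\sigma d\sqrt{\frac{\alpha\eta^3}{8L}},\qquad \kappa_c=\frac{2}{3\sqrt3},$$
and assume $\kappa_\eta\to\kappa\in[0,\infty]$. Note that $L\to\infty$ and $L=O(\log(1/\eta))$. The burn-in is $k_0=\lceil\eta^{-5/4}\rceil$, and the horizon is $N=\lfloor\eta^{-C_1}\rfloor$ for an arbitrary fixed $C_1\ge3$.

"With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ do not depend on $(\eta,\alpha,d)$.

## 4 The threshold: a bounded spike or divergence

For $\kappa<\infty$, set
$$z(t)=\frac{t-L}{2\sqrt L},\qquad z_k=z(t_k),\qquad \chi(z)=\kappa e^{-z^2/2}.$$
The function $(\rho-1)\rho^{-3/2}$ increases on $[1,3]$ from $0$ to its global maximum $\kappa_c$. When $\chi(z)\le\kappa_c$, let $\Psi(z)$ be the unique solution in $[1,3]$ of
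$$\boxed{\ \Psi=1+\chi(z)\,\Psi^{3/2}\ }. \tag{4.1}$$

**Theorem 4.1 (Universal subcritical spike).** *If $\kappa<\kappa_c$, then*
$$\max_{k_0\le k\le N}\Big\{|\rho_k-\Psi(z_k)|+\Big|S_k-2+\frac2{\Psi(z_k)}\Big|\Big\}\xrightarrow{\mathbb P}0. \tag{4.2}$$

The risk therefore reaches the Bayes level, rises to $\Psi(0)<3$ times that level near clock time $L$, and returns. For $\kappa=0$ the spike vanishes.

**Theorem 4.2 (Supercritical divergence).** *Let $\kappa_c<\kappa\le\infty$.*

*(i) There is $c>0$ such that, w.h.p., $S_k\ge e^{c\eta^2k}$ for every $k\ge2L/(\eta\sigma)^2$.*

*(ii) Suppose $\kappa<\infty$, and put $z_c=\sqrt{2\log(\kappa/\kappa_c)}$. For every $\delta>0$, (4.2) holds with the maximum restricted to $z_k\le-z_c-\delta$. For every fixed $K>3$, the first index $k_K\ge k_0$ with $\rho_k>K$ satisfies*
$$z_{k_K}\xrightarrow{\mathbb P}-z_c,\qquad k_K\,\eta^2\sigma^2/L\xrightarrow{\mathbb P}1 .$$

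When $\kappa$ is finite, the failure comes with no warning. From step $k_0$ to step $(1-\delta)L/(\eta\sigma)^2$, the risk is asymptotically optimal and $S_k\to0$.

**The averaged path.** The population Lasso solution at penalty $\lambda$ is $\hat\beta_i(\lambda)=\operatorname{sign}(\beta_i^*)(|\beta_i^*|-\lambda)_+$. With the time calibration of Anonymous (2026), define
$$\overline\beta_k=\frac1k\sum_{j<k}\beta_j,\qquad \lambda_k=\frac{\log(1/\alpha)}{2\eta k},\qquad \mathcal E(k')=\max_{1\le k\le k'}\|\overline\beta_k-\hat\beta(\lambda_k)\|_2 .$$

**Corollary 4.3 (Lasso dichotomy).** *In probability, $\mathcal E(N)\to0$ if $\kappa<\kappa_c$, and $\mathcal E(N)\to\infty$ if $\kappa>\kappa_c$. If $\kappa_c<\kappa<\infty$, then still $\mathcal E((1-\delta)L/(\eta\sigma)^2)\to0$ for every $\delta\in(0,1)$.*

**The cube-root law.** Let $\alpha=d^{-\gamma}$ with $1/2<\gamma<2$, and take $\eta=\vartheta\eta_c$ for fixed $\vartheta>0$, where
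$$\eta_c=\left(\frac{64(2\gamma-1)\log d}{81\,\sigma^2d^{2-\gamma}}\right)^{1/3}.$$
Then $L\sim\frac{4\gamma-2}3\log d$ and $\kappa=\vartheta^{3/2}\kappa_c$. Hence $\eta_c$ is the critical step size.

The three results are proved in Appendix C.

## 5 Rare arrivals and their feedback

Rescale the null channels by $v^\pm_{k,i}=q^\pm_{k,i}/(\eta\sigma^2)$, so that they start at $e^{-L}$. Write
$$\langle f\rangle_k=\eta^2\sigma^2\sum_{i\text{ null}}\sum_\pm f(v^\pm_{k,i}),\qquad M_{p,k}=\langle v^p\rangle_k,\qquad n=\langle1\rangle_k=2\kappa_\eta\sqrt{8L}\,e^{L/2}.$$
Up to negligible terms, $M_{2,k}$ is the null contribution to $\rho_k$, and $M_{1,k}$ is the null contribution to $S_k$.

### 5.1 One channel under a prescribed risk

A *profile* is a fixed bounded Lipschitz function $R:\mathbb R\to[1/2,\infty)$. Given a profile, put $\varrho(t)=R(z(t))$ and consider
$$dV_t=V_t\Big(1-\frac{2V_t}{\varrho(t)}\Big)dt+2V_t\,dB_t,\qquad V_0=e^{-L},\qquad \mathcal M^R_p(T)=n\,\mathbb EV_T^p .$$
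Let $I(u)=1-u$ on $[0,1/3]$ and $I(u)=(1+u)^2/(8u)$ on $[1/3,1]$. This function is continuous and strictly decreasing.

**Proposition 5.1 (Arrival law).** *Let $p\in\{1,2\}$. For $0\le T\le L$,*
$$\mathbb EV_T^p\le Ce^{-LI(T/L)},\qquad \mathbb EV_T\ge e^{-LI(T/L)-C\sqrt L}. \tag{5.1}$$
*Uniformly for $0\le T\le2L$, with $z=z(T)$,*
$$\mathcal M_1^R(T)=\kappa_\eta\{2e^{-z^2/2}R(z)^{1/2}+o(1)\},\qquad \mathcal M_2^R(T)=\kappa_\eta\{e^{-z^2/2}R(z)^{3/2}+o(1)\}. \tag{5.2}$$

**Why the arrivals coincide.** Informally, $\sqrt V$ is a martingale while $V$ is small, so a channel reaches order one with probability about $e^{-L/2}$. Conditioned on doing so, $\log V$ climbs at unit speed. It therefore arrives at time $L+O(\sqrt L)$. Requiring the prescribed risk $R$ to equal the generated risk $1+\mathcal M_2^R$ gives (4.1).

### 5.2 Comparison with actual SGD

Fix $\varepsilon=1/100$. Call $k$ *regular* if $\rho_k\le\eta^{-\varepsilon}$ and, for every null $i$,
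$$v^\pm_{k,i}\le\eta^{-3\varepsilon},\qquad v^+_{k,i}v^-_{k,i}\le e^{-2L}. \tag{5.3}$$
Let $\tau$ be the smaller of $N$ and the first irregular index. This stopping time is controlled in the proofs, and nothing is assumed about it.

**Proposition 5.2 (Monotone feedback).** *Fix a profile $R$ and $p\in\{1,2\}$. W.h.p. the following hold simultaneously for all $k\le\tau$ and $T\in\eta\mathbb Z$ with $t_k\le T\le\min(t_k+\eta,2L)$. The $o(1)$ terms are deterministic and uniform.*

*(i) If $\rho_j\ge R(z_j)$ for all $k_0\le j<k$, then $1+M_{p,k}\ge(1+\mathcal M_p^R(T))\,e^{-o(1)}$.*

*(ii) If $\rho_j\le R(z_j)$ for all $k_0\le j<k$, then $1+M_{p,k}\le(1+\mathcal M_p^R(T))\exp\{o(1)+Cne^{T-2L}\}$.*

Iterating these bounds squeezes the risk onto $\Psi$ below the threshold. Above it, they force $S_k$ past every constant. The next lemma then takes over, without any diffusion approximation.

**Lemma 5.3 (No return).** *There are $K_0>1$ and $\nu,c>0$ such that the following holds for $\eta\leq 1$. If $k_*$ is a stopping time and $S_{k_*}\ge K\ge K_0^2$, then, with conditional probability at least $1-K^{-\nu/2}$,*
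$$S_k\ge\sqrt K\,e^{c\eta^2(k-k_*)}\qquad\text{for all }k\ge k_* .$$

Proposition 5.1 is proved in Appendix A. Proposition 5.2 and Lemma 5.3 are proved in Appendix B.

## 6 Discussion and limitations

The activation clock has a finite capacity: it controls about $\sqrt{32L/(27\sigma^2\alpha\eta^3)}$ irrelevant features. The capacity grows as the initialization shrinks, so it cannot be read off from the loss near its minimizer. For finite $\kappa$, the spike occurs at a Lasso penalty that tends to zero, which explains why theorems on compact penalty ranges do not see it.

We give no convergence rates. Since $L$ is only logarithmic, the constants may be approached slowly. Correlated designs, reused samples, a fixed step size and the case $\kappa=\kappa_c$ remain open.

## REPRODUCIBILITY STATEMENT

The paper is theoretical and reports no experiments. Apart from standard martingale inequalities and stochastic calculus, the proofs use one external result, Dufresne's identity, stated in Appendix A.2.

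## A Proofs for the one-channel diffusion

### A.1 The backward equation

Write $D=v\partial_v$. For $0\le t\le T$ and $p\in\{1,2\}$, let $f(t,v)=\mathbb E[V_T^p\mid V_t=v]$.

**Lemma A.1 (Relative derivative bounds).** *With constants depending only on $R$,*
$$Df\ge0,\qquad |D^jf|\le Cf\quad(j\le4),\qquad |\partial_tD^jf|\le C(1+v)f\quad(j\le2), \tag{A.1}$$
$$\partial_tf=-(2D^2-D)f+\frac{2v}{\varrho(t)}Df. \tag{A.2}$$
*Moreover $f\le C(1+v^2)$. If $v\le1$ or $T-t\ge1$, then*
$$f(t,v)\le Cv^\theta e^{\theta(2\theta-1)(T-t)}\qquad(0\le\theta\le1). \tag{A.3}$$

*Proof.* Put $E_s=e^{2(B_s-B_t)-(s-t)}$ and $A=\int_t^T2E_s/\varrho(s)\,ds$. The solution started at $(t,v)$ is $V_T=vE_T/(1+vA)$. With $\zeta=1/(1+vA)\in(0,1]$,
$$DV_T^p=p\zeta V_T^p,\qquad D\zeta=-\zeta(1-\zeta).$$
Hence $D^jV_T^p$ is $V_T^p$ times a fixed polynomial in $\zeta$, which gives the first two claims in (A.1). Equation (A.2) is Kolmogorov's backward equation. Applying $D^j$ to its time-integrated form gives the third claim.

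If $T-t\le1$, then $V_T\le vE_T$ gives $f\le Cv^p$. If $T-t=1$, we also have $V_T\le E_T/A$, which has bounded moments, so $f\le C\min(1,v^p)\le Cv^\theta$. For $T-t>1$, condition at time $T-1$ and use $\mathbb EV_{T-1}^\theta\le v^\theta e^{\theta(2\theta-1)(T-1-t)}$. This proves (A.3), and $\theta=0$ completes the bound $f\le C(1+v^2)$. ∎

### A.2 The arrival law

We use the following identity of Dufresne (1990). If $W$ is standard Brownian motion, then $\int_0^\infty e^{2W_s-s}ds$ has the law of $1/(2U)$, where $U$ is Gamma distributed with shape $1/2$ and scale one.

*Proof of Proposition 5.1.* Put $X_t=-L+2B_t-t$ and
$$J=\int_0^T\frac{2}{\varrho(T-s)}\,e^{X_{T-s}-X_T}\,ds,$$
so that $V_T=(e^{-X_T}+J)^{-1}$. By Girsanov's theorem,
$$\mathbb EV_T^p=e^{-\theta L+\theta(2\theta-1)T}\;\mathbb E^\theta\big[e^{-\theta X_T}(e^{-X_T}+J)^{-p}\big], \tag{A.4}$$
where $X$ has drift $4\theta-1$ under $\mathbb P^\theta$.

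**Exponential order.** For $T\le L$, take $\theta=\min\{1,(L+T)/(4T)\}\in[1/2,1]$. The prefactor in (A.4) then equals $e^{-LI(T/L)}$, and (A.3) gives the upper bound in (5.1).

Under $\mathbb P^\theta$, the drift is at least one. Time reversal therefore shows that $J$ is stochastically dominated by $4\int_0^\infty e^{2W_s-s}ds$. The variable $X_T$ has variance at most $4L$. Its mean is zero if $\theta<1$ and nonpositive if $\theta=1$. In both cases, the integrand for $p=1$, which is $e^{(1-\theta)X_T}/(1+Je^{X_T})$, exceeds $e^{-C\sqrt L}$ with probability at least $1/2$. This gives the lower bound.

**Exact constant.** Since $n=(2\kappa_\eta/\sqrt\pi)\sqrt{8\pi L}\,e^{L/2}$, claim (5.2) is equivalent to
$$\sqrt{8\pi L}\,e^{L/2}\,\mathbb EV_T^p=\Gamma(p-\tfrac12)\,e^{-z^2/2}R(z)^{p-1/2}+o(1). \tag{A.5}$$
For $T\le L/2$ both sides tend to zero, because $I(1/2)=9/16>1/2$. For $L/2\le T\le2L$, take $\theta=1/2$ in (A.4). The left side of (A.5) becomes
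$$\int_{\mathbb R}\sqrt{L/T}\;e^{-(x+L-T)^2/(8T)}\,\psi(x)\,dx,\qquad \psi(x)=e^{-x/2}\,\mathbb E^{1/2}\big[(e^{-x}+J)^{-p}\,\big|\,X_T=x\big].$$
Given $X_T=x$, the process $X_{T-s}-X_T$ can be realized as
$$2\Big(W_s-\frac sTW_T\Big)-\frac{x+L}{T}\,s . \tag{A.6}$$

For $x\le0$, we have $\psi(x)\le e^{x/2}$. For $x>0$, restricting the integral $J$ to $s\le1$ gives $\mathbb E^{1/2}[J^{-p}\mid X_T=x]\le C(1+x)^p$. Thus $\psi(x)\le Ce^{-|x|/4}$ throughout.

To prove uniformity, it suffices to consider sequences along which $z\to z_\infty\in[-\infty,\infty]$. If $z_\infty$ is infinite, dominated convergence gives the limit zero. Otherwise $T/L\to1$. In the realization (A.6), $J$ converges almost surely to $\frac2{R_\infty}\int_0^\infty e^{2W_s-s}ds$, where $R_\infty=R(z_\infty)$. This limit $J_\infty$ has the law of $1/(R_\infty U)$. The integral therefore converges to $e^{-z_\infty^2/2}$ times
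$$\mathbb E\int_{\mathbb R}\frac{e^{-x/2}\,dx}{(e^{-x}+J_\infty)^p}=\frac{\Gamma(\frac12)\Gamma(p-\frac12)}{\Gamma(p)}\,\mathbb E(R_\infty U)^{p-1/2}=\Gamma(p-\tfrac12)R_\infty^{p-1/2}.$$
This is (A.5). ∎

## B Proofs for the discrete dynamics

An event is *overwhelming* if its failure probability is $O(\eta^A)$ for every $A$. All such bounds below are uniform, so polynomially many of these events may be intersected.

### B.1 Coordinatewise control

**Lemma B.1 (Only the risk can cause an exit).** *On an overwhelming event, every $k\le\tau$ satisfies (5.3), as well as*
$$\rho_k\le C+M_{2,k},\qquad S_k=M_{1,k}+O(\eta),\qquad \rho_k=1+M_{2,k}+O(\eta^{1/4}+ne^{-2L})\ \text{ if }k\ge k_0. \tag{B.1}$$

*Proof.* For $l<\tau$, (3.2) gives $\|g_{l,i}\|_{L^\ell}\le C_\ell\eta^{1-\varepsilon/2}$. Apply Burkholder's and Markov's inequalities, with $\ell$ large, to the increments multiplied by $\mathbf 1\{l<\tau\}$. On an overwhelming event, for all $i$ and $j<k\le\tau$,
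$$|g_{j,i}|\le\eta^{1-\varepsilon},\qquad\Big|\sum_{l=j}^{k-1}(g_{l,i}-\mathbb E_lg_{l,i})\Big|\le\eta^{1-\varepsilon}\sqrt{k-j}.$$
Each step multiplies $q_i^+q_i^-$ by $(1-g_i^2)^2\le1$, so $q^+_{k,i}q^-_{k,i}\le\alpha^2$. Now use $|\log(1+g)-g|\le g^2$ for $|g|\le1/2$ and the AM–GM inequality. For every $\omega\in(0,1]$,
$$\Big|\log\frac{q^\pm_{k,i}}{q^\pm_{j,i}}\mp2\eta\sum_{l=j}^{k-1}(\beta_i^*-\beta_{l,i})\Big|\le\omega+\frac{3\eta^{2-2\varepsilon}(k-j)}\omega. \tag{B.2}$$

Consider a channel with $\pm\beta_i^*\le0$; this includes all null channels. While it exceeds $2\eta^{1-2\varepsilon}$, the opposite channel is at most $\alpha=o(\eta)$. Its drift $\pm2\eta(\beta_i^*-\beta_{l,i})$ is then at most $-3\eta^{2-2\varepsilon}$. By (B.2) with $\omega=1$, the channel grows by at most a factor $e$ during any excursion above that level. It therefore never exceeds $6\eta^{1-2\varepsilon}$, which proves (5.3).

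Now let $\beta_i^*>0$; the other sign is symmetric. The bound just proved applies to $q_i^-$. Taking $\omega=\eta^{1/4}$ gives
$$\log\frac{q^+_{k,i}}{q^+_{j,i}}=2\eta\sum_{l=j}^{k-1}(\beta_i^*-q^+_{l,i})+O\big(\eta^{1/4}+\eta^{3/2}(k-j)\big). \tag{B.3}$$
Up to an additive $O(\eta^{1/4})$ per excursion, $\log q_i^+$ thus rises by at least $\eta^{9/8}$ per step while $q_i^+\le\beta_i^*-\eta^{1/8}$, and it falls while $q_i^+\ge\beta_i^*+\eta^{1/8}$. So $q_i^+$ comes within $\eta^{1/8}$ of $\beta_i^*$ in $O(\eta^{-9/8}\log(1/\alpha))\le k_0$ steps, and stays within $2\eta^{1/8}$ afterwards.

Finally, $\sigma^{-2}\sum_{i\text{ null}}\beta_{k,i}^2=M_{2,k}-2\eta^2\sigma^2\sum_{i\text{ null}}v_{k,i}^+v_{k,i}^-$, and the subtracted term lies in $[0,ne^{-2L}]$. This gives (B.1). ∎

### B.2 The comparison

Let $f>0$ satisfy $Df\ge0$ and $|D^jf|\le Cf$ for $j\le3$. For all real $g$,
$$f(v(1+g)^2)=f+2gDf+g^2(2D^2-D)f+O\big((|g|^3+|g|^{C'})f\big) \tag{B.4}$$
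for some constant $C'\ge3$. For $|g|\le1/2$, this is Taylor's formula in $\log v$. Otherwise it follows from $f(v(1+g)^2)\le(1+|g|)^{2C}f(v)$.

Let $k$ be regular, let $v$ be a null channel at time $k$, and let $\tilde v$ be the opposite channel of the same coordinate. By (3.2), the next value $v'$ satisfies
$$\mathbb E_kf(v')=f+h_k\Big\{(2D^2-D)f-\frac{2(v-\tilde v)}{\rho_k}Df+O(\eta^{1/2}f)\Big\}, \tag{B.5}$$
with the right side evaluated at $v$.

*Proof of Proposition 5.2.* Fix $T\le2L$, take $f$ from Lemma A.1, and put $F_j=\langle f(t_j,\cdot)\rangle_j$. Then $F_0=\mathcal M_p^R(T)$. Consider steps $j<\tau$ with $t_{j+1}\le T$. This condition and the value of $t_{j+1}$ are known before sample $j$ is drawn. There are at most $2L/(\eta\sigma)^2$ such steps.

**Fluctuations.** Let $\Delta_j=(F_{j+1}-F_j)/(1+F_j)$. By (B.4) and (A.1), $F_{j+1}-F_j$ is the sum of a linear term $u^\top g_j$ and a remainder of $L^\ell$ norm at most $C_\ell h_j\eta^{-3\varepsilon}F_j$. Here $u_i=2\eta^2\sigma^2\{Df(v_i^+)-Df(v_i^-)\}$ for null $i$, and $u_i=0$ otherwise. Since $f\le C\eta^{-6\varepsilon}$ on every null channel,
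$$\|u\|_2^2\le C\eta^{2-6\varepsilon}F_j .$$
By (3.2), it follows that $\|\Delta_j\|_{L^\ell}\le C_\ell\eta^{2-4\varepsilon}$. No independence between coordinates is needed.

On an overwhelming event, then, $|\Delta_j|\le\eta^{2-5\varepsilon}$ for all these $j$, and all partial sums of $\Delta_j-\mathbb E_j\Delta_j$ are at most $\eta^{1/2}$ in absolute value. Consequently,
$$\log\frac{1+F_k}{1+F_0}=\sum_{j<k}\mathbb E_j\Delta_j+O(\eta^{1/2}). \tag{B.6}$$

**Drift.** Apply (B.5) to $f(t_{j+1},\cdot)$ and integrate (A.2) over $[t_j,t_{j+1}]$. By (A.1) and the Lipschitz property of $R$, freezing the time at $t_j$ costs $O(h_j^2(1+v)^2f)$ per channel. Hence
$$\mathbb E_jF_{j+1}-F_j=h_j\Big\{2\Big(\frac1{R(z_j)}-\frac1{\rho_j}\Big)\langle vDf\rangle_j+\frac2{\rho_j}\langle\tilde vDf\rangle_j+O(\eta^{1/2}F_j)\Big\}.$$
The last term contributes $O(L\eta^{1/2})$ to (B.6).

For $j\ge k_0$, the first term is nonnegative in case (i) and nonpositive in case (ii). Its contribution from $j<k_0$ is $O(k_0\eta^{2-4\varepsilon})=o(1)$.

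The second term is nonnegative, which suffices for (i). For (ii), use $\tilde v\le e^{-2L}/v$, together with (A.3) at $\theta=1$ when $v\le1$. This gives
$$\langle\tilde vDf\rangle_j\le C\big(e^{-2L}F_j+ne^{T-t_j-2L}\big).$$
The total contribution to (B.6) is at most $C(Le^{-2L}+ne^{T-2L})$.

Finally, when $0\le T-t_k\le\eta$, Lemma B.1 and (A.1) give $F_k=M_{p,k}(1+O(\eta^{1-3\varepsilon}))$. A union bound over $T\in\eta\mathbb Z\cap[0,2L]$ completes the proof. ∎

### B.3 No return

*Proof of Lemma 5.3.* Drop the index $k$ and assume $S\ge1$. Put $w_i=q_i^++q_i^-$ and $Q=\sum_iw_ix_i^2/\sum_iw_i$. By (3.1), $w_i'=w_i(1+g_i^2)+2g_i\beta_i$. Summing over $i$ gives the exact identity
$$\frac{S'}S=1+\eta^2r^2Q+\frac{2\eta^2}{S}\,r(y-r).$$
Since $2r(y-r)\ge-y^2-3r^2$,
$$\frac{S'}S\ge1+\frac{hW}2-Z,\qquad W=\frac{\eta^2r^2Q}h,\qquad Z=\frac{\eta^2}S\big(y^2+3r^2\mathbf 1\{Q<6/S\}\big).$$

By Jensen's inequality, $\mathbb E_kQ^{-c_0/2}\le\mathbb E|x_1|^{-c_0}$. Thus $P:=\mathbb P_k(Q<6/S)\le CS^{-c_0/2}$. Using Cauchy–Schwarz and $\eta^2\le C\min(h,1)$,
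$$\mathbb E_k\min(Z,1)\le C\eta^2/S+\min(P,Ch\sqrt P)\le CS^{-c_0/4}\min(h,1).$$

Put $\nu=c_0/8$ and $Y(S)=\min(1,S^{-\nu})$. Considering $Z\ge1/2$ and $Z<1/2$ separately gives
$$Y(S')/Y(S)\le(1+hW/2)^{-\nu}+2S^\nu\min(Z,1).$$
By (3.2), $\mathbb E_kW\ge1$ and $\mathbb E_kW^2\le C$. The Paley–Zygmund inequality then yields $\mathbb E_k(1+hW/2)^{-\nu}\le1-c\min(h,1)$. For a large enough constant $K_0$, we conclude that
$$\mathbb E_kY(S')\le e^{-c\eta^2}Y(S)\qquad\text{whenever }S\ge K_0 .$$

So $e^{c\eta^2(k-k_*)}Y(S_k)$, stopped when $S_k<K_0$, is a nonnegative supermartingale with initial value at most $K^{-\nu}$. By Ville's inequality, it stays below $K^{-\nu/2}$ with probability at least $1-K^{-\nu/2}$. On that event $S_k>\sqrt K\ge K_0$, so the process is never stopped, and the claim follows. ∎

## C Proofs of the threshold theorems

We work on the event of Lemma B.1.

### C.1 The subcritical profile

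*Proof of Theorem 4.1.* **Step 1: up to clock time $7L/5$.** We prove slightly more, for use in Theorem 4.2. Let $\kappa<\infty$, and let $\bar z\in(-\infty,\infty]$ satisfy $\bar\chi:=\sup_{z\le\bar z}\chi(z)<\kappa_c$. Let $\mathcal K$ be the initial segment of indices with $t_k\le7L/5$ and $z_k\le\bar z$.

For $T\le7L/5+\eta$, we have $ne^{T-2L}=O(\sqrt Le^{-L/10})$, so the extra term in Proposition 5.2(ii) vanishes. Take $R\equiv3$. Suppose that $k\in\mathcal K$, $k\le\tau$, and $\rho_j\le3$ for $k_0\le j<k$. Then (5.2) gives
$$M_{2,k}\le3^{3/2}\chi(z_k)+o(1). \tag{C.1}$$
Since $3^{3/2}\bar\chi<2$, (B.1) gives $\rho_k\le3$ if $k\ge k_0$. In all cases it gives $\rho_k\le\bar\rho$ for a constant $\bar\rho\ge3$. In particular $k$ is regular, and $k<N$ because $t_k\le 7L/5$. By induction, these bounds hold on all of $\mathcal K$ w.h.p.

Define $\mathcal TR=1+\chi R^{3/2}$, which maps profiles to profiles. Suppose that profiles $R_\pm\ge1$ satisfy
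$$R_-(z_k)-o_{\mathbb P}(1)\le\rho_k\le R_+(z_k)+o_{\mathbb P}(1)$$
uniformly over $k\in\mathcal K$ with $k\ge k_0$. Apply Proposition 5.2, (5.2) and (B.1) to $R_\pm\pm\delta$, and then let $\delta\downarrow0$. The same bounds follow with $\mathcal TR_\pm$ in place of $R_\pm$.

Start from $R_-\equiv1$ and $R_+\equiv3$. For $z\le\bar z$, the map $\rho\mapsto1+\chi(z)\rho^{3/2}$ sends $[1,3]$ into itself with Lipschitz constant at most $\bar\chi/\kappa_c<1$. Both sequences of iterates therefore converge uniformly to $\Psi$ on $z\le\bar z$. Thus $\rho_k=\Psi(z_k)+o_{\mathbb P}(1)$ uniformly.

The comparison with $p=1$, applied to the same iterates, gives $S_k=2\chi(z_k)\Psi(z_k)^{1/2}+o_{\mathbb P}(1)$. By (4.1), $2\chi\Psi^{1/2}=2-2/\Psi$.

**Step 2: later times.** Now let $\kappa<\kappa_c$ and $\bar z=\infty$. Let $\tau'$ be the smaller of $\tau$ and the first index with $\rho_k>\bar\rho$. Put $\varphi(v)=v^{2/5}+c_\varphi v^2$, with $c_\varphi\in(0,1)$ to be chosen. Then
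$$(2D^2-D)\varphi\le-\tfrac2{25}\varphi+7c_\varphi v^2 .$$
For $k<\tau'$, sum (B.5) over the two channels $v\ge\tilde v$ of a null coordinate. Apart from the error term, the drift per unit clock time is at most
$$-\tfrac2{25}\{\varphi(v)+\varphi(\tilde v)\}+14c_\varphi v^2-\tfrac2{\bar\rho}(v-\tilde v)\{D\varphi(v)-D\varphi(\tilde v)\}.$$
The subtracted product is nonnegative. There are two cases.

- If $v\ge2\tilde v$, it is at least $c_1(v^{7/5}+c_\varphi v^3)$, with $c_1$ independent of $c_\varphi$. For small $c_\varphi$ this dominates $14c_\varphi v^2$: use the second summand when $v\ge14/c_1$ and the first otherwise.
- If $v<2\tilde v$, then $v^2\le2e^{-2L}$, so $v^2=o(\varphi(v))$.

Since $3/40<2/25$, the process $e^{3t_k/40}\langle\varphi\rangle_k$, stopped at $\tau'$, is a supermartingale. Its initial value is $O(\sqrt Le^{L/10})$. By Ville's inequality, w.h.p.,
$$\langle\varphi\rangle_k\le Le^{L/10-3t_k/40}\le Le^{-L/200}\qquad\text{for all }k\le\tau'\text{ with }t_k>7L/5 .$$
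For these $k$, both $M_{1,k}$ and $M_{2,k}$ are $o(1)$, and $k\ge k_0$. Hence $\rho_k=1+o(1)$ and $S_k=o(1)$. Together with Step 1, this forces $\tau'=N$. Since $\Psi(z_k)\to1$ uniformly on this range, (4.2) follows. ∎

### C.2 The supercritical case

To use the lower comparison, we must first exclude an early exit. Below, $\mathcal M_p^1$ and $\mathcal M_p^2$ refer to the constant profiles $1$ and $2$.

**Lemma C.1 (No early exit).** *Let $T\le L$ be deterministic, with $\mathcal M_1^1(T)=O(1)$ and $ne^{-L}=O(1)$. Then $t_\tau>T$ w.h.p.*

*Proof.* By (3.3), there is a fixed $\delta>0$ with $e^{7\delta L}\le\eta^{-\varepsilon/2}$. Let $k_1$ be the first index with $t_k\ge T-\delta L$. We claim that, w.h.p., $k_1<\tau$ and $M_{2,k_1}=o(1)$.

If $T\le\delta L$, then $k_1=0$ and $M_{2,0}=ne^{-2L}=o(1)$. Otherwise, (5.1) and the strict monotonicity of $I$ give, uniformly for $t\le T-\delta L+1$,
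$$\mathcal M_2^2(t)\le e^{-cL}\mathcal M_1^1(T)=o(1),\qquad ne^{t-2L}=o(1).$$
The induction that proved (C.1), now with $R\equiv2$, establishes the claim.

Next apply (B.5) to $f=v^2$. Because $(v-\tilde v)(v^2-\tilde v^2)\ge0$, the process $e^{-7t_k}M_{2,k}$, stopped at $\tau$, is a supermartingale. Ville's inequality from time $k_1$ shows that, w.h.p.,
$$M_{2,k}\le\eta^{-\varepsilon/4}e^{7\delta L}\le\eta^{-3\varepsilon/4}\qquad\text{for all }k_1\le k\le\tau\text{ with }t_k\le T.$$
By Lemma B.1 these indices are regular, and they are smaller than $N$. None of them is therefore $\tau$. ∎

*Proof of Theorem 4.2.* We first show that, for every fixed $K$,
$$\text{w.h.p. some }k\text{ has }t_k\le L\text{ and }S_k\ge K. \tag{C.2}$$

**Finite $\kappa$.** By (5.2), Lemma C.1 applies with $T=L$. Let $R_l=\mathcal T^l1$. Starting from $\rho_k\ge1$, iterate Proposition 5.2(i) as in Step 1 above. For each fixed $l$, uniformly over $k\ge k_0$ with $t_k\le L$,
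$$\rho_k\ge R_l(z_k)-o_{\mathbb P}(1),\qquad S_k\ge2\chi(z_k)R_l(z_k)^{1/2}-o_{\mathbb P}(1).$$
Fix $z\in(-z_c,0)$. Since $\chi(z)>\kappa_c$, the increasing sequence $R_l(z)$ has no fixed point to converge to, so it tends to infinity. Before $\tau$, the increments of $z_k$ are $o(1)$. Hence, w.h.p., some index with $z_k=z+o(1)$ has both $\rho_k>K$ and $S_k\ge K$. This proves (C.2).

Step 1 with $\bar z=-z_c-\delta$ gives the profile claimed in (ii), and shows that $\rho_k\le3$ on that range. Combining the two bounds yields $z_{k_K}\to-z_c$, and in particular $t_{k_K}/L\to1$. Moreover,
$$\eta^2\sigma^2k_K=\sum_{j<k_K}h_j/\rho_j .$$
Here $\rho_j\ge1$ always, and $t_{k_0}=o(1)$. For every $\delta>0$, also $\rho_j\to1$ uniformly over $j\ge k_0$ with $t_j\le(1-\delta)L$. The sum is therefore $L(1+o_{\mathbb P}(1))$, which completes (ii).

**Infinite $\kappa$.** Let $T\geq 0$ be the first multiple of $\eta$ with $\mathcal M_1^1(T)\ge K+1$. By (5.2), $T\le L$ eventually. If $T=0$, then $S_0\ge K$. Otherwise $ne^{-L}=\mathcal M_1^1(0)\le K+1$. Also $\mathcal M_1^1(T)\le e^\eta(K+1)$, because $\frac d{dt}\mathbb EV_t\le\mathbb EV_t$. So Lemma C.1 applies.

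W.h.p., the last index $k$ with $t_k\le T$ is then smaller than $\tau$ and satisfies $T-t_k\le\eta$. Proposition 5.2(i) with $R\equiv1$ gives $S_k\ge M_{1,k}\ge K$. This proves (C.2).

**Conclusion.** Let $k_*$ be the first index with $S_k\ge K$. By (C.2) and $t_k\ge k\eta^2\sigma^2$, we have $k_*\le L/(\eta\sigma)^2$ w.h.p. Then $k-k_*\ge k/2$ for every $k\ge2L/(\eta\sigma)^2$. Lemma 5.3 gives (i) with probability at least $1-K^{-\nu/2}-o(1)$, with a rate $c$ that does not depend on $K$. Since $K$ is arbitrary, (i) follows. ∎

### C.3 The averaged path

*Proof of Corollary 4.3.* **Tracking.** Consider $k\le N$ if $\kappa<\kappa_c$, and $k\le(1-\delta)L/(\eta\sigma)^2$ if $\kappa_c<\kappa<\infty$. By the preceding proofs, w.h.p. all these indices precede $\tau$ and satisfy (C.1) and $\rho_k\le\bar\rho$.

By Jensen's inequality, the null part of $\|\overline\beta_k\|_2^2$ is at most $\sigma^2k^{-1}\sum_{j<k}M_{2,j}$. The terms with $|z_j|>L^{1/4}$ are uniformly $o(1)$. The remaining terms are bounded, there are $O(L^{3/4}/\eta^2)$ of them, and they occur only after $cL/\eta^2$ steps. The null part is therefore uniformly $o(1)$.

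Now take a coordinate with $\beta^*_i>0$, drop its index, and put $\Lambda=\log(1/\alpha)$. For $\eta k\ge1$, (B.3) with $j=0$ gives
$$\overline\beta_k=\beta^*-\lambda_k-\frac{\log q_k^+}{2\eta k}+o(1). \tag{C.3}$$
Let $k_2$ be the first index with $q^+_k\ge1/\Lambda$. By (B.3), $\eta k_2\ge c\Lambda$, and $1/(2\Lambda)\le q_k^+\le C$ from then on.

- For $k\ge k_2$, (C.3) gives $\overline\beta_k=\beta^*-\lambda_k+o(1)$. Also $\overline\beta_k\ge-o(1)$, since $q^-=o(1)$.
- For $k<k_2$, we have $\overline\beta_k=o(1)$ and $\beta^*-\lambda_k\le o(1)$. The second bound follows from (C.3) if $\eta k\ge1$, and from $\lambda_k\ge\Lambda/2$ otherwise.

In both cases $\overline\beta_k=(\beta^*-\lambda_k)_++o(1)$ uniformly. Negative coordinates are symmetric.

**Divergence.** Let $\kappa>\kappa_c$, and let $i(k)$ maximize $w_{k,i}=q^+_{k,i}+q^-_{k,i}$. By (3.2) and the Paley–Zygmund and Markov inequalities, the event
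$$\tfrac12\sqrt{h_k}\le|g_{k,i(k)}|\le C\sqrt{h_k}$$
has conditional probability bounded below. W.h.p. it therefore occurs for some $k\in[N/2,N-2]$. At that step, Theorem 4.2(i) and (3.3) give $w_{k,i(k)}\ge e^{c/\eta}$.

Suppose that $\mathcal E(N)\le1/\eta$. Since $\beta_j=(j+1)\overline\beta_{j+1}-j\overline\beta_j$, all of $\|\beta_j\|_2$ and $h_j$ with $j<N$ are then bounded by a fixed power of $1/\eta$. But
$$\beta_{k+1,i}=\beta_{k,i}(1+g_{k,i}^2)+2g_{k,i}w_{k,i}$$
is exponentially large for $i=i(k)$, because $|g_{k,i}|\ge\eta\sigma/2$. This is a contradiction, so $\mathcal E(N)>1/\eta$ w.h.p. ∎
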